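# Learning Constant-Depth Sum-Product Networks in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a sum-product network from samples when its architecture is given and its parameters are arbitrary. For a network of size $s$ with $\Delta$ layers of product nodes, we reach total variation error $\varepsilon$ with $s^{(C\Delta\log(s/\varepsilon))^{\Delta}}$ samples and arithmetic operations. This is quasi-polynomial at every constant depth. No separation, rank, positivity or minimum-weight condition is needed, so the result covers latent tree models of bounded height with singular transition matrices.

The estimator uses only statistical queries, and we prove a matching lower bound. At fixed depth and constant accuracy, the statistical query complexity of the problem is $\exp(\Theta(\log^{\Delta+1}s))$.

## I. Introduction

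We study density estimation for hierarchical mixtures. A sum-product network [1], [2] builds a distribution on $n$ variables by repeatedly taking mixtures and products over disjoint sets of variables. One layer of products gives a mixture of product distributions. More layers give hierarchical latent class models [3] and general probabilistic circuits. Given the network graph and independent samples, we ask how much computation is needed to approximate the distribution in total variation.

Polynomial sample complexity is known for tree-structured networks [4], but efficient algorithms cover only special cases. For mixtures of $k$ binary product distributions, Feldman, O'Donnell and Servedio [5] obtained time $(n/\varepsilon)^{O(k^3)}$. Chen and Moitra [6] lowered the exponent to $O(k^2)$ and discussed whether a logarithmic exponent is possible, ruling it out for statistical queries when $\varepsilon\le k^{-c\sqrt k}$. Latent trees can be learned in polynomial time if they have two states [7] or well-conditioned transition matrices [8]. Without such conditions, Mossel and Roch [8] showed that they are as hard to learn as noisy parities. Their hard instances have depth linear in $n$, which leaves the complexity of shallow networks with arbitrary parameters open.

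We show that every constant depth can be learned in quasi-polynomial time, and we determine the exponent for statistical query algorithms. To our knowledge, no such guarantee was available at any depth $\Delta\ge2$. It would not follow directly from a quasi-polynomial algorithm for flat mixtures. Flattening a network of depth two can create exponentially many components, and treating groups of variables as single letters creates an exponentially large alphabet.

Our estimator does not recover the hidden parameters, which need not be identifiable. At each node it builds a reference measure and a dictionary of functions. A signed combination of these functions approximates the law of the node in the $\chi^2$ norm of the reference measure. The main step passes from the children of a product node to the node itself. It finds a polynomial-size list of product measures, one of which is within polynomial $\chi^2$ divergence of the unknown product. Around that measure, an expansion of logarithmic degree suffices. The expansion is linear in each child's law, so the construction can be repeated at the next layer.

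Several ingredients have precedents. Gatmiry, Kelner and Lee [9] learn Gaussian mixtures by polynomial approximation around rough centers, which they refresh using the current model. Bakshi et al. [10] maintain a cover of quantum product states while adding one site at a time. Our reference measures are fitted by greedy likelihood ascent, as in [11], and serve the same purpose as spectral outlier removal [12]. The lower bound uses the standard parity argument [13], [14]. We prove the versions needed here.

**Notation.** Logarithms are natural unless a base is shown. For functions $f$ and $\mu>0$ on a finite set, let

$$\|f\|_1=\sum_x|f(x)|,\qquad \|f\|_\mu^2=\sum_x\frac{|f(x)|^2}{\mu(x)}.$$

The second norm is multiplicative under tensor products and satisfies

$$\|f\|_1^2\le\|\mu\|_1\|f\|_\mu^2,\qquad \|f\|_{\mu'}^2\le c\,\|f\|_\mu^2\ \text{ if }\mu'\ge\mu/c. \tag{1}$$

For probability distributions, $\|Q\|_\mu^2=1+\chi^2(Q\|\mu)$. For a list $\mathcal G$ of functions, $\operatorname{aco}\mathcal G=\{\sum_g a_gg:\sum_g|a_g|\le1\}$.

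## II. Problem Statement

A sum-product network on $[b]^n$ is a rooted directed acyclic graph. Each node $v$ has a nonempty scope $S_v\subseteq[n]$ and defines a distribution on $[b]^{S_v}$.

- A *leaf* carries an arbitrary distribution on one variable.
- A *sum node* takes a convex combination of its children, all of which have scope $S_v$.
- A *product node* takes the product of its children, whose scopes partition $S_v$.

The root has scope $[n]$ and distribution $P^*$. Nodes may be shared, and different product nodes may partition the same scope differently. The *depth* of a node is the largest number of product nodes on a path from it to a leaf. Let $\Delta\ge1$ be the depth of the root, and let $s\ge2$ bound both $b$ and the number of nodes. In particular $n\le s$.

**Assumption II.1.** The graph and the scopes are known. The mixture weights and the leaf distributions are unknown and unrestricted.

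For $0<\varepsilon\le1/2$, the task is as follows.

**(P1)** From independent samples of $P^*$, construct an evaluator for a function $f\ge0$ with $\|f-P^*\|_1\le\varepsilon$, and a sampler whose law is within total variation $\varepsilon$ of $P^*$.

We count real arithmetic operations, including square roots and biased coin flips. A *statistical query* of tolerance $\tau$ returns $\mathbb E_{P^*}\phi$ to within $\tau$, for a chosen function $\phi$ with values in $[-1,1]$.

The following lemma removes rarely used nodes. It enters only the analysis. We write $P^*_S$ for the marginal on $S$.

**Lemma II.2.** Let $0<\alpha<1/(2s)$. There are a set of *surviving* nodes, containing the root, and a distribution $Q_v$ for each of them, such that:

1. $\alpha Q_v\le P^*_{S_v}$ pointwise, and $(1-s\alpha)Q_{\rm root}\le P^*$.
2. At a surviving product node, all children $u$ survive and $Q_v=\bigotimes_uQ_u$.
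3. At a surviving sum node, $Q_v$ is a convex combination of the $Q_u$ of its surviving children.

All proofs are in the Appendix.

## III. The Estimator

We fix the parameters

$$\Lambda=\frac{20s^2}{\varepsilon},\quad \gamma=\frac{\varepsilon}{16\sqrt\Lambda},\quad \alpha=\frac{\gamma^2}{s},\quad K=\frac{36\Lambda}{\alpha},\quad A=4e^7K,$$

$$J=\lceil(4K)^{10}\log(100s^2)\rceil,\quad U=sJA,\quad M=6s^2\sqrt J\,(AU)^{5/2}.$$

These numbers and their reciprocals are bounded by a fixed power of $s/\varepsilon$. The expansion degree and the dictionary sizes are

$$D=\lceil\log_2(M^\Delta/\gamma)\rceil,\qquad B_0=s^2,\qquad B_{d+1}=sAUJ\,(3s^2B_d)^D. \tag{2}$$

If $B_\Delta\ge b^n$, we solve (P1) by estimating each probability to within $\varepsilon/(2b^n)$, at cost $\operatorname{poly}(B_\Delta)$. From now on we assume $B_\Delta<b^n$, so that $\log B_\Delta\le s^2$.

A *weighted sampler* for a nonnegative function $\mu$ returns a point $X$ and a weight $w\ge0$ such that

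$$\mathbb E[w\,\mathbf 1\{X=x\}]=\mu(x)\ \text{ for all }x,\qquad \mathbb Ew^2\le3.$$

Weighted samplers let us integrate without computing normalizing constants.

A *frame of size $B$* is a pair $(\mu,\mathcal G)$, where $\mu>0$, $\|\mu\|_1\le1$, and $\mathcal G$ is a list of at most $B$ functions satisfying $|g|\le B\mu$. It comes with evaluators for these functions and a weighted sampler for $\mu$. Its *mass* is $\|\mu\|_1$. It *$\delta$-represents* $Q$ if $\|Q-h\|_\mu\le\delta$ for some $h\in\operatorname{aco}\mathcal G$.

The first algorithm enlarges $\mu$ until the second moments of the dictionary under the data are controlled by its norm. We write $\mathbf g(x)$ for the vector of dictionary values.

> **Algorithm 1: Balance**
>
> **Inputs:** a frame $(\mu,\mathcal G)$ of size $B$, samples from $P$, and $\xi\in(0,1]$.
> **Output:** a function $m\ge\mu$.
>
> Set $m=\mu$ and repeat:
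>
> 1. Compute a symmetric estimate $\widehat H$, accurate to $\xi/4$ in operator norm, of
> $$H=\mathbb E_P\!\left[\frac{\mathbf g\mathbf g^\top}{m^2}\right]-2\sum_x\frac{\mathbf g(x)\mathbf g(x)^\top}{m(x)}.$$
> 2. Find a unit vector $\mathbf a$ with $\mathbf a^\top\widehat H\mathbf a\ge\lambda_{\max}(\widehat H)-\xi/4$.
> 3. If $\mathbf a^\top\widehat H\mathbf a\le\xi/2$, return $m$. Otherwise set $m\leftarrow\sqrt{m^2+B^{-3}(\mathbf a^\top\mathbf g)^2}$.

Now consider a product node whose children have frames $(\mu_i,\mathcal G_i)$, $1\le i\le r$. Let $x_i$ denote the whole block of variables belonging to child $i$. A *center* on the first $j$ blocks is a product $\nu=\bigotimes_{i\le j}\nu_i$ with

$$\|\nu_i\|_1\le1,\qquad \mu_i/s\le\nu_i\le(sU+1)\mu_i. \tag{3}$$

For a nonempty list $\mathcal C$ of at most $J$ centers, define the frame $\operatorname{Expand}(\mathcal C)$ as follows. Its reference measure is $\mu=|\mathcal C|^{-1}\sum_{\nu\in\mathcal C}\nu$, and its dictionary consists of the functions

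$$AU(3s)^D\,\bigotimes_{i\in I}g_i\otimes\bigotimes_{i\in[j]\setminus I}\nu_i,\qquad \nu\in\mathcal C,\quad I\subseteq[j],\ |I|\le D,\quad g_i\in\mathcal G_i. \tag{4}$$

The second algorithm adds one block at a time and replaces all centers after each addition.

> **Algorithm 2: Product**
>
> **Inputs:** frames $(\mu_i,\mathcal G_i)_{i\le r}$ and samples from a distribution $P$ on the $r$ blocks.
> **Output:** a frame on the $r$ blocks.
>
> Let $\mathcal C_0$ contain only the empty product. For $j=1,\dots,r$:
>
> 1. Let $\mathcal C'=\{\nu\otimes\mu_j:\nu\in\mathcal C_{j-1}\}$. Obtain $m$ by running Balance on $\operatorname{Expand}(\mathcal C')$, with $\xi=1$ and the marginal of $P$ on the first $j$ blocks.
> 2. For $0\le i\le j$, let $m_i(x_{\le i})=\sum_{x_{>i}}m(x)$. Construct an estimate $\widehat m_i$ that is everywhere within a factor $e^{\pm1/s}$ of $m_i$.
> 3. Draw $J$ independent points from a weighted sampler for $m/\Lambda$ and ignore the weights. For each point $x$, form the center with factors
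> $$\nu_i(y)=\min\left\{e^{-4/s}\,\frac{\widehat m_i(x_{<i},y)}{\widehat m_{i-1}(x_{<i})},\ sU\mu_i(y)\right\}+\frac{\mu_i(y)}s. \tag{5}$$
> 4. Estimate the mass of each center to within $1/(4A)$. Let $\mathcal C_j$ contain those whose estimate is at least $1/(2A)$. If none remains, return the uniform distribution with dictionary $\{0\}$.
>
> Return $\operatorname{Expand}(\mathcal C_r)$.

The full estimator works from the leaves to the root and ends with a least-squares fit.

> **Algorithm 3: Network estimator**
>
> **Inputs:** the network graph and samples from $P^*$.
> **Output:** a function $f\ge0$.
>
> 1. At a leaf, let $\mu$ be uniform and let $\mathcal G$ consist of the $b$ point masses.
> 2. At a product node $v$, run Product on the children's frames with $P=P^*_{S_v}$.
> 3. At a sum node, collect the leaves and product nodes reachable from it through sum nodes only. Average their reference measures and concatenate their dictionaries.
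> 4. Run Balance on the root frame $(\mu,\mathcal G)$ with $P=P^*$ and $\xi=\gamma^2$. Find $\widehat h\in\operatorname{aco}\mathcal G$ that minimizes
> $$\mathcal R(h)=\|h\|_m^2-2\,\mathbb E_{P^*}[h/m]$$
> to within $\gamma^2$. Return $f=\max\{\widehat h,0\}$.

## IV. Main Results: Complexity Bounds

We first state the guarantee for one product node. The distribution $P$ is arbitrary apart from containing a small multiple of the unknown product. This is why the other branches of the network do not interfere.

**Proposition IV.1.** Let $d<\Delta$ and $r\le s$. Run Algorithm 2 on frames of size $B_d$ and mass at least $1/(4A)$. Outside the event that an estimate misses its stated tolerance, the following hold.

(a) The output $(\mu,\mathcal G)$ is a frame of size $B_{d+1}/s$ and mass at least $1/(4A)$.

(b) Let $Q=\bigotimes_iQ_i$ be a fixed product distribution with $\alpha Q\le P$. Suppose that $\|Q_i\|_{\mu_i}^2\le U$ and that frame $i$ $\delta$-represents $Q_i$ for every $i$, where $2^{-D}\le\delta\le\gamma/M$. Then, except with probability $r/(100s^2)$, the output $(M\delta/\sqrt s)$-represents $Q$ and $\|Q\|_\mu^2\le U/s$.

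Applying the proposition layer by layer gives the upper bound.

**Theorem IV.2.** There is an absolute constant $C$ such that, under Assumption II.1, the estimator of Section III solves (P1) with probability at least $9/10$ using at most

$$T=s^{(C\Delta\log(s/\varepsilon))^\Delta}$$

samples and operations. Each evaluation of $f$ and each draw from the sampler costs at most $T$ operations. The samples can be replaced by $T$ statistical queries of tolerance $1/T$.

**Theorem IV.3.** Let $r=\lfloor\frac14\log_2s\rfloor\ge2$, and suppose that $2r^\Delta\le\sqrt s$. There is a fixed binary architecture of depth $\Delta$ with at most $s$ nodes that has the following property. If a learner makes $q$ statistical queries of tolerance $\tau$ and, for all parameters, reaches total variation error $1/5$ with probability at least $1/2$, then

$$q/\tau^2\ge\tfrac12\,2^{r^{\Delta+1}}-1.$$

For fixed $\Delta$ and $\varepsilon=1/5$, both bounds are $\exp(\Theta(\log^{\Delta+1}s))$. The upper bound remains $\exp(s^{o(1)})$ whenever $\Delta=o(\log s/\log\log s)$. The lower bound reaches $\exp(s^{\Omega(1)})$ at depth of order $\log s/\log\log s$.

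**Corollary IV.4.** Fix $\Delta$. Consider a Markov model on a given rooted tree with $n$ observed leaves in $[b]$. Suppose each hidden vertex has at most $k$ states and each root-to-leaf path has at most $\Delta$ hidden vertices. For arbitrary transition matrices, the law of the leaves can be learned to total variation error $\varepsilon$ with $\exp(O(\log^{\Delta+1}(nkb/\varepsilon)))$ samples and operations.

The case $\Delta=1$ is a mixture of $k$ product distributions and needs no structural information.

## V. Conclusion and Future Work

Sum-product networks of constant depth and known architecture can be learned in quasi-polynomial time, however degenerate their parameters. Each layer of products contributes one logarithmic factor to the exponent, and statistical query algorithms cannot avoid this cost.

The result has three limitations. It uses the partitions at the product nodes, and we do not know how to learn them within the same bound when $\Delta\ge2$. Its output is an evaluator and a sampler, rather than parameters for the given network. Finally, the analysis relies on pointwise domination and does not cover general misspecification in total variation. Removing any of these restrictions is a natural next question.

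## VI. Appendix

### A. Proof of Lemma II.2

Generate a sample by a run from the root, following one random child at each sum node and all children at each product node. A run visits each node at most once, because the children of a product node have disjoint scopes.

Call a run *clean* if it avoids all deleted nodes. Initially nothing is deleted. While some undeleted node $v$ satisfies

$$\Pr(\text{the run is clean and visits }v)<\alpha,$$

delete $v$. Each deletion lowers the probability of a clean run by less than $\alpha$. This probability therefore stays at least $1-s\alpha>\alpha$, and the root survives.

For a surviving $v$, let $\phi_v$ be the probability that the run visits $v$. Let $\rho_v$ be the probability that a run started at $v$ is clean, and let $Q_v$ be the law of its output conditioned on being clean. Given a visit to $v$, the run below $v$ is a fresh run from $v$. Hence $\phi_v\rho_v\ge\alpha$ and $P^*_{S_v}\ge\phi_v\rho_vQ_v$. At the root, $\phi_v\rho_v\ge1-s\alpha$. This proves item 1.

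A clean run through a product node visits all its children, and conditioning their independent runs on being clean preserves independence. At a sum node, the conditioning only changes the weights and excludes deleted children. This proves items 2 and 3. ∎

### B. Four lemmas

**Lemma VI.1 (Balancing).** If its estimates meet their tolerance, Algorithm 1 stops after at most $(24B^3/\xi)^2$ updates. Its output satisfies

$$\mu\le m\le(25B^3/\xi)\,\mu,\qquad \|m\|_1\le5+3\log B+\log(1/\xi),$$

and

$$\mathbb E_P(h/m)^2\le2\|h\|_m^2+\xi\qquad\text{for all }h\in\operatorname{aco}\mathcal G. \tag{6}$$

*Proof.* **Step 1: One update.** Define the penalized log-likelihood

$$\Phi(m)=\mathbb E_P\log(m/\mu)-\|m\|_1.$$

Consider an update, and put $\eta=B^{-3}$ and $h=\mathbf a^\top\mathbf g$. Then $\eta h^2\le\mu^2\le m^2$ and $\mathbf a^\top H\mathbf a\ge\xi/4$. For $y\in[0,1]$ we have $\frac12\log(1+y)\ge y/4$ and $\sqrt{1+y}\le1+y/2$. So the update increases $\Phi$ by at least

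$$\frac\eta4\,\mathbb E_P(h/m)^2-\frac\eta2\|h\|_m^2=\frac\eta4\,\mathbf a^\top H\mathbf a\ge\frac{\eta\xi}{16}.$$

**Step 2: Termination.** Initially $\Phi\ge-1$. After $t$ updates, $m\le\sqrt{1+t}\,\mu$. Therefore

$$\frac{t\eta\xi}{16}+\|m\|_1\le1+\tfrac12\log(1+t).$$

For $t\ge1$ the right side is at most $\frac32\sqrt t$, so $\sqrt t\le24B^3/\xi$. Both bounds on $m$ follow.

**Conclusion.** At termination $\lambda_{\max}(H)\le\xi$. Every element of $\operatorname{aco}\mathcal G$ has a coefficient vector of Euclidean norm at most one, which gives (6). ∎

All our calls have $\log B\le s^2$ and $\xi\ge\gamma^2$. Since $5+3s^2\le\Lambda/2$ and $\log\gamma^{-2}\le3\log\Lambda\le\Lambda/2$, they satisfy

$$\|m\|_1\le\Lambda. \tag{7}$$

The next bound does not depend on $\|Q\|_\mu$. This prevents the distance to the centers from growing as blocks are added.

**Lemma VI.2.** Suppose that $m\ge\mu$ satisfies (6) with $\xi\le1$. Let $Q$ be a distribution with $\alpha Q\le P$ that is $\gamma$-represented by $(\mu,\mathcal G)$. Then, for every set $E$,

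$$\Lambda\sum_{x\in E}\frac{Q(x)^2}{m(x)}\le K\sqrt{Q(E)}+\frac14. \tag{8}$$

*Proof.* Choose $h\in\operatorname{aco}\mathcal G$ with $\|Q-h\|_m\le\gamma$, and let

$$G=\{x:|Q(x)-h(x)|\le Q(x)/2\},\qquad V=\sum_{x\in G}\frac{Q(x)^3}{m(x)^2}.$$

Outside $G$ we have $Q<2|Q-h|$, so $\|Q\mathbf 1_{G^c}\|_m\le2\gamma$. By Cauchy–Schwarz,

$$\sum_{x\in E\cap G}\frac{Q(x)^2}{m(x)}\le\sqrt{Q(E)\,V}. \tag{9}$$

In particular $\|h\|_m\le V^{1/4}+3\gamma\le V^{1/4}+1$. On $G$ we have $Q^2\le4h^2$. Thus $\alpha Q\le P$ and (6) give

$$V\le\frac4\alpha\,\mathbb E_P(h/m)^2\le\frac4\alpha\big(4\sqrt V+5\big).$$

If $V\ge1$, this implies $\sqrt V\le36/\alpha=K/\Lambda$. The same bound is trivial if $V<1$. Substitute it in (9), multiply by $\Lambda$, and add the contribution of $G^c$, which is at most $4\Lambda\gamma^2\le1/4$. ∎

We next turn (8) into a product measure close to $Q$ in $\chi^2$ divergence.

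**Lemma VI.3.** Let $Q=\bigotimes_{i\le j}Q_i$ and $m>0$ satisfy (7) and (8). Put $p=m/\|m\|_1$ and

$$c_i(x_{<i})=\sum_y\frac{Q_i(y)^2}{p(y\mid x_{<i})},\qquad c(x)=\prod_{i\le j}c_i(x_{<i}).$$

The point $X$ returned by any weighted sampler for $m/\Lambda$ satisfies

$$\Pr\big(c(X)\le4K\big)\ge(4K)^{-10}.$$

*Proof.* **Step 1: A change of measure.** Define

$$\pi(x)=\prod_{i\le j}\frac{Q_i(x_i)^2}{p(x_i\mid x_{<i})\,c_i(x_{<i})}=\frac{Q(x)^2}{p(x)\,c(x)}.$$

The $i$th factor sums to one over $x_i$, so $\pi$ is a probability distribution. Since $p\ge m/\Lambda$, inequality (8) gives

$$\mathbb E_\pi c=\|Q\|_p^2\le\Lambda\|Q\|_m^2\le2K.$$

By Markov's inequality, the set $E=\{c\le4K\}$ has $\pi(E)\ge1/2$.

**Step 2: From $\pi$ to $Q$.** Each $c_i$ is at least one by (1), so $\pi\le\Lambda Q^2/m$. Applying (8) to $E$ gives $\frac12\le K\sqrt{Q(E)}+\frac14$. Hence $Q(E)\ge1/(16K^2)$.

**Step 3: From $Q$ to the sampler.** Two applications of Cauchy–Schwarz give

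$$\frac{m(E)}\Lambda\ge\frac{Q(E)^2}{\Lambda\|Q\|_m^2}\ge\frac1{2^9K^5},\qquad \Big(\frac{m(E)}\Lambda\Big)^2=\big(\mathbb E[w\mathbf 1_E(X)]\big)^2\le3\Pr(X\in E).$$

The claim follows because $3\cdot2^{18}\le4^{10}$. ∎

**Lemma VI.4 (Expansion).** If the input frames have size $B_d$, then $\operatorname{Expand}(\mathcal C)$ has size $B_{d+1}/s$. Suppose also that frame $i$ $\delta$-represents a distribution $Q_i$ for each $i\le j$, where $2^{-D}\le\delta\le\gamma/M$. If $Q=\bigotimes_{i\le j}Q_i$ satisfies $\|Q\|_\nu^2\le AU$ for some $\nu\in\mathcal C$, then $\operatorname{Expand}(\mathcal C)$ $(M\delta/\sqrt s)$-represents $Q$.

*Proof.* **Step 1: Size.** There are at most $J(1+sB_d)^D$ functions in (4). By (3), $|g_i|\le sB_d\nu_i$, and every center is at most $J\mu$. So each function in (4) is bounded in absolute value by $AUJ(3s^2B_d)^D\mu$. Both bounds are within the claimed size.

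**Step 2: Normalization.** For the given center, (1) implies $\|\nu\|_1\ge1/(AU)$. Let $\bar\nu_i=\nu_i/\|\nu_i\|_1$ and $\bar\nu=\bigotimes_i\bar\nu_i$. Then

$$\bar\nu_i\ge\nu_i\ge\mu_i/s,\qquad \mu\ge\bar\nu/(JAU). \tag{10}$$

Write $\|Q_i\|_{\bar\nu_i}^2=1+\chi_i$, so that $\prod_i(1+\chi_i)\le AU$. Choose $h_i\in\operatorname{aco}\mathcal G_i$ with $\|Q_i-h_i\|_{\bar\nu_i}\le\theta:=\sqrt s\,\delta$. Our parameters ensure $j\theta\le s^{3/2}\delta\le1/2$.

**Step 3: Truncation.** Consider the function-valued polynomial

$$F(t)=\bigotimes_{i\le j}\big(\bar\nu_i+t(h_i-\bar\nu_i)\big)=\sum_\ell F_\ell\,t^\ell.$$

Because $Q_i-\bar\nu_i$ sums to zero, every complex $t$ with $|t|=2$ satisfies

$$\|\bar\nu_i+t(Q_i-\bar\nu_i)\|_{\bar\nu_i}^2=1+4\chi_i\le(1+\chi_i)^4.$$

On this circle, therefore,

$$\|F(t)\|_{\bar\nu}\le\prod_i\big[(1+\chi_i)^2(1+2\theta)\big]\le e(AU)^2.$$

Cauchy's coefficient formula gives $\|F_\ell\|_{\bar\nu}\le e(AU)^22^{-\ell}$. Thus $h=\sum_{\ell\le D}F_\ell$ satisfies $\|F(1)-h\|_{\bar\nu}\le e(AU)^22^{-D}$.

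Expanding $F(1)=\bigotimes_i(Q_i+(h_i-Q_i))$ and using $\|Q_i\|_{\bar\nu_i}\ge1$, we also get

$$\|F(1)-Q\|_{\bar\nu}\le\|Q\|_{\bar\nu}\big((1+\theta)^j-1\big)\le2\sqrt{AU}\,s^{3/2}\delta.$$

Since $2^{-D}\le\delta$, these bounds and (10) give

$$\|Q-h\|_\mu\le\sqrt{JAU}\cdot6(AU)^2s^{3/2}\delta=M\delta/\sqrt s.$$

**Step 4: Coefficients.** The function $h$ is a sum of at most $\sum_{\ell\le D}\binom j\ell2^\ell\le(3s)^D$ terms of the form

$$\pm\bigotimes_{i\in I}h_i\otimes\bigotimes_{i\notin I}\bar\nu_i,\qquad |I|\le D.$$

Writing each $\bar\nu_i$ in terms of $\nu_i$ introduces a factor of at most $1/\|\nu\|_1\le AU$. Each $h_i$ has coefficients of total absolute value at most one. So $h$ lies in the absolutely convex hull of (4). ∎

### C. Proof of Proposition IV.1

**Step 1: Validity.** Fix a stage $j$ and let $p=m/\|m\|_1$. The first argument of the minimum in (5) lies between $e^{-6/s}p(y\mid x_{<i})$ and $e^{-2/s}p(y\mid x_{<i})$. Hence

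$$\|\nu_i\|_1\le e^{-2/s}+1/s\le1.$$

The other bounds in (3) are immediate, and the appended factor $\mu_j$ also satisfies (3). Every retained center has mass at least $1/(4A)$. Together with the size bound in Lemma VI.4, this proves (a). The evaluators and samplers are constructed in Section VI-D, Steps 3–5.

**Step 2: Induction over blocks.** Let $Q_{\le j}=\bigotimes_{i\le j}Q_i$. We show that $\mathcal C_j$ contains a center $\nu$ with $\|Q_{\le j}\|_\nu^2\le A$. This is trivial for $j=0$.

If it holds for $j-1$, then some $\nu\in\mathcal C'$ has $\|Q_{\le j}\|_\nu^2\le AU$. By Lemma VI.4, $\operatorname{Expand}(\mathcal C')$ $\gamma$-represents $Q_{\le j}$. The inequality $\alpha Q\le P$ passes to marginals, so Lemmas VI.1–VI.3 apply to $Q_{\le j}$. Except with probability

$$\exp\big(-J(4K)^{-10}\big)\le\frac1{100s^2},$$

one of the drawn points $x$ has $c(x)\le4K$.

For the center built from this point,

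$$\frac1{\nu_i(y)}\le\frac{e^{6/s}}{p(y\mid x_{<i})}+\frac1{sU\mu_i(y)}.$$

Using $\|Q_i\|_{\mu_i}^2\le U$ and $c_i\ge1$, we obtain

$$\|Q_i\|_{\nu_i}^2\le e^{6/s}c_i+1/s\le e^{7/s}c_i.$$

Since $j\le s$, it follows that $\|Q_{\le j}\|_\nu^2\le4e^7K=A$. By (1) this center has mass at least $1/A$, so it is retained.

**Conclusion.** A union bound covers the $r$ stages. Lemma VI.4 applied to $\mathcal C_r$ gives the representation. Finally, $\mu\ge\nu/J$ gives $\|Q\|_\mu^2\le JA=U/s$. ∎

### D. Proof of Theorem IV.2

**Setup.** Take the distributions $Q_v$ from Lemma II.2, and put $\delta_d=M^d2^{-D}$. Then $\delta_\Delta\le\gamma$. In Steps 1 and 2 we assume that all estimates meet their tolerances.

**Step 1: Induction over nodes.** We claim that every node of depth $d$ receives a frame of size $B_d$ and mass at least $1/(4A)$. If the node $v$ survives, its frame also $\delta_d$-represents $Q_v$ and has $\|Q_v\|_\mu^2\le U$. At leaves and product nodes we claim the stronger bounds $B_d/s$, $\delta_d/\sqrt s$ and $U/s$.

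At a leaf, the representation is exact, and both the size and the squared norm are at most $b\le s$. At a product node of depth $d$, apply Proposition IV.1 with $\delta=\delta_{d-1}$. Its hypotheses follow from the induction and Lemma II.2.

At a sum node, we average at most $s$ frames of leaves and product nodes. This preserves the lower bound on the mass and multiplies the size by at most $s$. By (1), each norm grows by a factor of at most $\sqrt s$. If the node survives, $Q_v$ is a convex combination of the distributions of the surviving nodes collected. The triangle inequality completes the induction.

Algorithm 2 runs at most $s^2$ stages in total, so the failure probability in this step is at most $1/100$.

**Step 2: The final fit.** Let $Q=Q_{\rm root}$. Since $s\alpha=\gamma^2$, we can write

$$P^*=(1-\gamma^2)Q+\gamma^2P'$$

for a distribution $P'$. By Step 1, some $h^\circ\in\operatorname{aco}\mathcal G$ has $\|h^\circ-(1-\gamma^2)Q\|_m\le\gamma$. Let $u=\widehat h-h^\circ$. Applying (6) to $u/2$ gives

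$$\mathbb E_{P^*}(u/m)^2\le2\|u\|_m^2+4\gamma^2.$$

Since $\gamma^2P'\le P^*$, Cauchy–Schwarz yields

$$\gamma^2\,\mathbb E_{P'}|u/m|\le\gamma\big(\sqrt2\,\|u\|_m+2\gamma\big).$$

Expanding $\mathcal R(\widehat h)\le\mathcal R(h^\circ)+\gamma^2$ now gives

$$\|u\|_m^2\le2\big\langle u,(1-\gamma^2)Q-h^\circ\big\rangle_m+2\gamma^2\,\mathbb E_{P'}[u/m]+\gamma^2\le5\gamma\|u\|_m+5\gamma^2.$$

Thus $\|u\|_m\le6\gamma$. By (1) and (7),

$$\|f-P^*\|_1\le\|\widehat h-P^*\|_1\le7\gamma\sqrt\Lambda+\gamma^2\le\varepsilon/2. \tag{11}$$

**Step 3: Samplers.** We use importance resampling. Suppose $\mu$ has a weighted sampler and $\psi$ is an evaluable function with $0\le\psi\le\kappa\mu$. Draw $N$ independent pairs $(X_t,w_t)$ and set $z_t=w_t\psi(X_t)/\mu(X_t)$. Return $X_t$ with probability proportional to $z_t$, or $X_1$ if all $z_t$ vanish. Give it the weight $\bar z=N^{-1}\sum_tz_t$. Then

$$\mathbb E[\bar z\,\mathbf 1\{X=x\}]=\psi(x),\qquad \operatorname{Var}\bar z\le3\kappa^2/N. \tag{12}$$

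If $\|\psi\|_1\le1$ and $N\ge3s\kappa^2$, then $\mathbb E\bar z^2\le1+1/s$.

By (3), this applies to every factor $\nu_i$, using the child's sampler for $\mu_i$. Sampling at most $s$ factors independently and multiplying their weights gives second moment at most $e<3$. We therefore have weighted samplers for centers and for products of any of their factors. Choosing uniformly among samplers handles averages. Lemma VI.1 and (12) give a weighted sampler for $m/\Lambda$.

For the output sampler, apply (12) to $f\le B_\Delta\mu$ with $N\ge12B_\Delta^2/\varepsilon^2$, and discard the weight. By (11), the resulting law $\sigma$ satisfies

$$\|\sigma-f\|_1\le\mathbb E|1-\bar z|\le\big|1-\|f\|_1\big|+\varepsilon/2\le\varepsilon.$$

Its total variation distance from $P^*$ is therefore at most $3\varepsilon/4$.

**Step 4: Estimates.** Consider a frame of size $B$. The data enter only through the expectations of $gg'/m^2$ and $g/m$, which are bounded by $B^2$ in absolute value. After rescaling, these are statistical queries. The model integrals satisfy

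$$\sum_x\frac{g(x)g'(x)}{m(x)}=\mathbb E\left[w\,\frac{g(X)g'(X)}{m(X)\mu(X)}\right],$$

and the random variable on the right has second moment at most $3B^4$. So $H$ and the coefficients of $\mathcal R$ can be estimated to the required accuracy with $\operatorname{poly}(B/\gamma)$ draws. The approximate eigenvector computation and the convex quadratic minimization also take $\operatorname{poly}(B/\gamma)$ operations. The mass of a center is the mean weight of its sampler.

For the marginals in Algorithm 2, let $\mu$ be the average of $\mathcal C'$ and use the identity

$$m_i(x_{\le i})=\frac1{|\mathcal C'|}\sum_{\nu\in\mathcal C'}\nu_{\le i}(x_{\le i})\ \mathbb E\left[w\,\frac m\mu(x_{\le i},Z)\right], \tag{13}$$

where $(Z,w)$ is a weighted sample of $\nu_{>i}$. Each expectation is at least $\|\nu_{>i}\|_1\ge\|\nu\|_1\ge(4A)^{-2}$. Its second moment is at most $3(25B^3)^2$.

Draw and store $\operatorname{poly}(sAB)$ such samples, and estimate each expectation by a median of means. By Chebyshev's and Hoeffding's inequalities, the estimate is within a factor $e^{\pm1/s}$, except with probability exponentially small in the number of groups. There are at most $b^n\le e^{s^2}$ arguments $x_{\le i}$. A union bound therefore makes one stored sample valid for all of them. Substitution in (13) defines $\widehat m_i$.

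The algorithm makes $\operatorname{poly}(B_\Delta)$ estimates, each with fresh randomness. Taking medians of $O(\log B_\Delta)\le O(s^2)$ repetitions reduces their total failure probability below $1/100$. We abort if the operation budget is exceeded.

**Step 5: Cost.** We must check that evaluation does not branch exponentially over the stages of Algorithm 2. Consider a product node of depth $d+1$. Whenever a point is stored for use in (5) or (13), also store the values of the child frames and of all earlier center factors at its blocks.

To evaluate at a new value $y$ of block $i$, evaluate child frame $i$ once. Then compute the $i$th factors of all centers at $y$, in increasing order of stage. Formulas (4), (5) and (13), and the formula for $m$, use only stored values and values already computed at $y$. This takes $\operatorname{poly}(B_{d+1})$ operations.

Let $T_d$ bound the cost of evaluating or sampling a frame at depth $d$. The preceding argument and Step 3 give $T_{d+1}\le B_{d+1}^{O(1)}T_d$. Since $B_{d+1}\ge B_d^2$, we have $\prod_{d\le\Delta}B_d\le B_\Delta^2$. The total cost is therefore $B_\Delta^{O(1)}$.

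**Conclusion.** By (2), $D=O(\Delta\log(s/\varepsilon))$ and

$$\log B_{d+1}\le C'\Delta\log(s/\varepsilon)\,\log B_d$$

for an absolute constant $C'$. Iterating from $B_0=s^2$ gives the stated bound. ∎

### E. Proof of Theorem IV.3

**Step 1: The architecture.** Take a complete $r$-ary tree with $\Delta$ levels of vertices. Assign a separate group of $r2^r$ variables in $\{\pm1\}$ to each of its $r^{\Delta-1}$ bottom vertices.

For each vertex $u$, create a product node $(u,\mathbf a)$ for every $\mathbf a\in\{\pm1\}^r$. For each $\sigma\in\{\pm1\}$, create a sum node $(u,\sigma)$ that averages the nodes $(u,\mathbf a)$ with $\prod_ia_i=\sigma$.

If $u$ has children $u_1,\dots,u_r$, then $(u,\mathbf a)$ multiplies the sum nodes $(u_i,a_i)$. If $u$ is a bottom vertex, then $(u,\mathbf a)$ has its own leaf for each variable in the group. The root is the top sum node with $\sigma=1$, and unreachable nodes are dropped. The depth is $\Delta$, and the number of nodes is at most

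$$4r^{\Delta-1}2^r+r^\Delta4^r\le2r^\Delta4^r\le s.$$

**Step 2: The parameters.** Let $I$ contain exactly $r$ variables from each group. Under a bottom node $(u,\mathbf a)$, fix the selected variables to $\mathbf a$ and make the others uniform. By induction, $(u,\sigma)$ is uniform on the assignments whose selected variables have product $\sigma$. The root therefore computes

$$P_I(x)=2^{-n}\Big(1+\prod_{i\in I}x_i\Big).$$

The graph does not depend on $I$, and the number of choices of $I$ is

$$N=\binom{r2^r}{r}^{r^{\Delta-1}}\ge2^{r^{\Delta+1}}.$$

**Step 3: Queries.** For a query $\phi$, the difference between $\mathbb E_{P_I}\phi$ and the uniform mean of $\phi$ is the Fourier coefficient $\widehat\phi(I)$. By Parseval's identity, $|\widehat\phi(I)|>\tau$ for at most $\tau^{-2}$ sets $I$. Let the oracle return the uniform mean whenever that answer is valid.

Fix the learner's random bits and consider the execution in which every answer is the uniform mean. This is the actual execution for all but $q/\tau^2$ choices of $I$. Distinct $P_I$ are at total variation distance $1/2$, so its output is within $1/5$ of at most one of them.

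**Conclusion.** For uniformly random $I$, the success probability is at most $(q/\tau^2+1)/N$. Requiring this to be at least $1/2$ proves the theorem. ∎

### F. Proof of Corollary IV.4

For each hidden vertex and each of its states, create a product node over its children. For each non-root vertex and each state of its parent, create a node for the conditional law of the observed variables in its subtree. This node is a leaf if the vertex is observed. Otherwise it is a sum over the product nodes of that vertex. Add one sum node at the root.

The resulting network has depth at most $\Delta$ and $O(nk\Delta)$ nodes, so Theorem IV.2 applies. ∎

## References

[1] A. Darwiche, "A differential approach to inference in Bayesian networks," *J. ACM*, 2003.

[2] H. Poon and P. Domingos, "Sum-product networks: A new deep architecture," *UAI*, 2011.

[3] N. L. Zhang, "Hierarchical latent class models for cluster analysis," *J. Mach. Learn. Res.*, 2004.

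[4] I. Aden-Ali and H. Ashtiani, "On the sample complexity of learning sum-product networks," *AISTATS*, 2020.

[5] J. Feldman, R. O'Donnell and R. A. Servedio, "Learning mixtures of product distributions over discrete domains," *SIAM J. Comput.*, 2008.

[6] S. Chen and A. Moitra, "Beyond the low-degree algorithm: Mixtures of subcubes and their applications," *STOC*, 2019.

[7] M. Cryan, L. A. Goldberg and P. W. Goldberg, "Evolutionary trees can be learned in polynomial time in the two-state general Markov model," *SIAM J. Comput.*, 2001.

[8] E. Mossel and S. Roch, "Learning nonsingular phylogenies and hidden Markov models," *Ann. Appl. Probab.*, 2006.

[9] K. Gatmiry, J. Kelner and H. Lee, "Learning mixtures of Gaussians using diffusion models," arXiv:2404.18869, 2024.

[10] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang, "Learning the closest product state," *STOC*, 2025.

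[11] J. Q. Li and A. R. Barron, "Mixture density estimation," *NIPS*, 1999.

[12] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Comput. Syst. Sci.*, 2004.

[13] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[14] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *STOC*, 1994.
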